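# The Minimax Regret of Piecewise-Stationary Combinatorial Semi-Bandits with Arbitrarily Structured Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a bandit policy gains when the changes in its environment have structure, for example when they strike groups of arms or travel through a network. We model a structure as an arbitrary family of sequences of changing sets. To each family we attach a number $\Gamma$, its *guesswork*: the worst-case total number of guesses needed to name changed arms one after another. With $K$ arms, $T$ rounds and any fixed number $m$ of arms per round, we prove that the minimax regret is $\min\{T,\sqrt{(K+\Gamma)T}\}$ up to logarithmic factors, for every family. The upper bound, $\tilde O(\sqrt{m(K+\Gamma)T})$, holds for every combinatorial action set. It rests on a new restarting strategy, *anchored restart*, which turns any guessing rule into a bandit policy that needs no gap assumptions and no knowledge of the number of changes. As consequences, we determine the minimax regret for known groups, for unknown groups, and for changes that walk on a network. We also cover causally related rewards generated by a noisy structural equation model with an unknown, changing graph.

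## 1 Introduction

In a multi-armed bandit problem, an agent repeatedly chooses among $K$ arms and sees only the rewards of its choices. In a combinatorial semi-bandit, it chooses a *super arm* of at most $m$ arms and observes each of them. The problem is *piecewise stationary* if the mean rewards jump at unknown times.

When the changes are unrestricted, the problem is well understood. For $m=1$ and $L\ge1$ changes, the optimal regret is $\tilde\Theta(\sqrt{KLT})$ [1], even if $L$ is unknown [2]. Adaptive guarantees are also available for semi-bandits [6], for general optimistic learners [16], and against oblivious adversaries [17]. These bounds charge every change for all $K$ arms.

Real changes are seldom unrestricted, and several works try to profit from this. Besson et al. [5] compare restarting one arm with restarting all arms. Nourani-Koliji et al. [14] study causally related rewards and observe that changes tend to spread within communities. They propose to restart the known group of an arm whose change is detected. However, their bound still contains a term of order $\sqrt{N_GKT}$, where $N_G$ counts the stationary segments of all groups, and it depends on the size of the changes. Recently, Levy, Touitou and Rosenberg [8] treated $m=1$ with $M$ known groups of sizes $K_g$ and change budgets $L_g$. They obtain $\tilde O(\sqrt{MT\sum_gK_g(L_g+1)})$, which is optimal for fixed $M$. A different line of work restricts the set of optimal arms rather than the changes [3, 18].

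Each of these papers treats one particular structure. The underlying question is which structures reduce the regret, by how much, and whether the agent has to know them.

In this work, we answer this question for all structures at once, up to logarithmic factors for fixed $m$. A *guesser* is shown changed arms one at a time. Before each one it ranks all arms, and it pays the rank of the arm that appears. Every guesser yields a bandit policy whose regret is governed by the guesser's cost (Theorem 1), and no policy does essentially better than the best guesser (Theorem 2). The table lists some resulting minimax rates, for fixed $m$, up to logarithmic factors and capped at $T$. Here $\nu=\sum_g\min\{K_g,L_g\}\le K$.

| Structure of the changes | Minimax regret |
|---|---|
| $L$ unrestricted changes (classical) | $\sqrt{KLT}$ |
| Known groups | $\sqrt{KT}+\sum_g\sqrt{K_gL_gT}$ |
| Unknown groups | $\sqrt{(1+\nu)KT}+\sum_g\sqrt{K_gL_gT}$ |
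| A walk of length $L$ on a cycle | $\sqrt{(K+L)T}$ |
| A walk of length $L>\sqrt K$ on a square torus | $K^{1/4}\sqrt{LT}$ |

The main obstacle is that a bandit policy discovers changes late and out of order, and may discover one change through many arms. Anchored restart repairs this with few restarts.

We borrow several ideas. Rank as a cost of prediction is Massey's guesswork [12], and its game tree is analogous to Littlestone's mistake tree [9]. Random checks at dyadic precisions come from [2]. Keeping their samples apart from those of the main learner also appears in [8]. Our corollaries use the analysis of move-to-front [4, 15] and of weighted majority [10].

**Section 2** formulates the problem, **Section 3** develops the policy, and **Section 4** states the results. **Section 5** concludes. All proofs are in the supplementary material that follows.

## 2 Problem Formulation

Let $K,T\ge2$. The super arms form a family $\mathcal X$ of subsets of $[K]$ of size at most $m\le K$, and every arm belongs to some super arm. Before play, the environment fixes values $v_{t,k}\in[0,1]$ and *change sets* $D_t\subseteq[K]$ such that $v_{t,k}=v_{t-1,k}$ whenever $t\ge2$ and $k\notin D_t$. For a vector $u$ we write $u(X)=\sum_{k\in X}u_k$.

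In round $t$ the agent plays $X_t\in\mathcal X$ and observes $o_{t,k}(X_t)\in[0,1]$ for each $k\in X_t$. The tables $o_t$ are independent across rounds, and $\mathbb E\,o_{t,k}(X)=v_{t,k}$ for $k\in X\setminus D_t$. The regret is

$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\Big(\max_{X\in\mathcal X}v_t(X)-v_t(X_t)\Big).$$

This contains the usual semi-bandit model. We let the noise depend on the super arm, and we let an observation be biased in a round where its arm changes, because the causal model below needs both.

**Guessers.** A *word* is a finite sequence of arms. A *guesser* $\rho$ assigns to each word $\sigma$ a ranking of the arms, and $\rho(i\mid\sigma)\in[K]$ is the rank of arm $i$. The cost of a word is

$$\rho(i_1\cdots i_r)=\sum_{a=1}^r\rho(i_a\mid i_1\cdots i_{a-1}).$$

A *trace* of a sequence of sets is a word obtained by taking one arm from each of some of the sets, in order. We write $\Gamma_\rho$ for the largest cost of a trace of $(D_1,\dots,D_T)$.

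**Structures.** A *scenario* is a sequence $(C_1,\dots,C_L)$ of subsets of $[K]$, called *shocks*. A shock may alter its arms when it begins and when it ends. Formally, an environment *follows* the scenario if there are rounds $t_1\le t_1'\le t_2\le\dots\le t_L'$ with

$$D_t\subseteq\bigcup\big\{C_s:\ t\in\{t_s,t_s'\}\big\}\qquad\text{for all }t.$$

The times and sizes of the changes are arbitrary. A *structure* $\mathcal P$ is any nonempty finite family of scenarios. Its traces are those of its scenarios, and its *guesswork* is

$$\Gamma(\mathcal P)=\min_\rho\ \max\{\rho(\sigma):\sigma\text{ is a trace of }\mathcal P\}.$$

We denote by $\mathcal R^*(\mathcal P,T)$ the minimax regret over all environments that follow a scenario in $\mathcal P$.

**Causally related rewards.** In [13, 14], the instantaneous rewards $\mathbf b_t\in[0,1]^K$ of the chosen arms drive a structural equation model on an unknown directed acyclic graph. Noise in this model is left as future work in [14]. With noise, the model reads

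$$\mathbf y_t=\mathbf W_t\mathbf y_t+\operatorname{diag}(\mathbf b_t)\mathbf x_t+\mathbf e_t, \tag{1}$$

where $\mathbf x_t$ is the indicator vector of $X_t$. The agent observes $b_{t,k}$ for $k\in X_t$ and the payoff $P_t=\mathbf c^\top\mathbf y_t$. With $\mathbf w_t^\top=\mathbf c^\top(\mathbf I-\mathbf W_t)^{-1}$, we have

$$P_t=\sum_{k\in X_t}w_{t,k}b_{t,k}+\mathbf w_t^\top\mathbf e_t .$$

Hence arm $k$ has value $w_{t,k}\mathbb E\,b_{t,k}$. We put $k$ in $D_t$ when $w_{t,k}$ or the law of $b_{t,k}$ changes. Altering an edge is thus a shock to its tail and the ancestors of its tail.

## 3 The Learning Algorithm

We first describe the restarting strategy, then the detection of changes, and finally the policy, PS-UCB-An. Its inputs are $\mathcal X$, $T$ and a guesser $\rho$.

### 3.1 Anchored Restart Strategy

The policy keeps a word $\sigma$, initially empty, and its cost $Q=\rho(\sigma)$. A *life* of an arm is a maximal period in which it is not restarted. When a life of arm $k$ begins, its stored samples are erased and it receives

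- the *anchor* $\sigma_k=\sigma$, and
- the *depth* $d_k$, which is the largest power of two not exceeding $\rho(k\mid\sigma_k)$.

When some arms are reported as changed, the policy makes the following update.

1. It replaces $\sigma$ by the costliest word $\sigma_i\,i$, where $i$ ranges over the reported arms. Let $Q'$ be its cost.
2. It restarts every arm $k$ for which $(Q,Q']$ contains a multiple of $d_k/2$, and sets $Q=Q'$.

The reported arm is appended to its anchor, not to the current word. Its change is known to be later than the changes in the anchor, but it may precede those found since.

### 3.2 Change Detection

Let

$$\Lambda=\lceil40\log_2(KT)\rceil,\qquad \epsilon(n)=\min\{1,\sqrt{\Lambda/n}\},\qquad \eta=\sqrt{\frac{K+Q}{mT}},$$

with $\epsilon(0)=1$. For $j\ge1$ put $\Delta_j=2^{-j}$ and $n_j=\Lambda4^j$. Time is divided into *frames* of $\Lambda+1$ rounds. Only the observations from the first round of a frame are stored.

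Suppose arm $k$ has $N_k$ stored samples with mean $\hat v_k$ (zero if $N_k=0$). Its index is $U_k=\hat v_k+10\epsilon(N_k)$. If $N_k\ge n_j$, let $a_{k,j}$ be the mean of its first $n_j$ stored samples. Let $X$ maximize $U(\cdot)$ over $\mathcal X$, let $Y_i$ maximize it among the super arms containing $i$, and let $g_i=U(X)-U(Y_i)$.

**Window test.** An arm is reported if two windows of $n$ and $n'$ consecutive stored samples have means that differ by more than $\epsilon(n)+\epsilon(n')$.

**Audits.** A frame is *eligible* for the pair $(i,j)$ if, at its start,

$$\Delta_j\ge\eta,\qquad N_i\ge n_j,\qquad g_i\le10m\Delta_j .$$

Within each life of $i$, the eligible frames for $(i,j)$ are grouped in order into *batches* of $n_j$ frames. The last batch may remain incomplete.

A batch $b$ has *rate* $q_b=\eta/(d_i\Delta_j)\le1$, computed in its first frame. There the policy tosses a coin $\xi_b\sim\mathrm{Bernoulli}(q_b)$. If $\xi_b=1$, the batch is an *audit*. In each of its frames, an audit uses one round to play $Y_i$ and observe $i$. A completed audit reports $i$ if the mean of these observations exceeds $a_{i,j}+2\Delta_j$.

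### 3.3 The PS-UCB-An Algorithm

In each frame the policy does the following.

1. Compute $U$, $X$, the $Y_i$, and the batches that contain this frame. Toss the coins of the new batches.
2. In the first round, select each such batch $b$ with probability $q_b/\Lambda$ and play its super arm $Y_i$, regardless of its coin. With the remaining probability, play $X$. Store all observations.
3. Give the audits that contain this frame distinct, uniformly random *seats* among the other $\Lambda$ rounds. Play $X$ in the unused rounds.
4. Collect the reports of the window test and of the completed audits. If there are any, apply anchored restart.

If a frame has more than $\Lambda$ audits, we say that it *overflows*, and the policy plays arbitrarily from then on. Inequality (2) below shows that Step 2 is well defined. A frame takes polynomial time, given $K+1$ calls to a linear optimization oracle for $\mathcal X$ and one call to the guesser.

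## 4 Theoretical Analysis

We begin with the deterministic properties of the restarting strategy.

**Lemma 1.** *Anchored restart has the following properties.*

*(a) At all times, $\rho(\sigma_k)\le Q<\rho(\sigma_k)+d_k/2$ for every $k$. If arm $i$ is reported, then $d_i/2<Q'-Q\le K$ and $i$ is restarted.*

*(b) At all times, $\sum_k1/d_k\le2(1+\log_2K)$.*

*(c) The number of arm restarts so far is at most $4(1+\log_2K)Q$.*

*(d) If every reported arm belongs to $D_t$ for some round $t$ of its current life, then $\sigma$ is always a trace of $(D_1,\dots,D_T)$.*

By (a), $\eta$ never decreases. By (b), the batches that contain a given frame therefore satisfy

$$\sum_bq_b\le\sum_i\frac1{d_i}\sum_{j:\Delta_j\ge\eta}\frac\eta{\Delta_j}\le4(1+\log_2K)\le\frac\Lambda{10}. \tag{2}$$

Our first theorem reduces the bandit problem to guessing.

**Theorem 1.** *For every action set, guesser and environment, PS-UCB-An satisfies*

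$$\mathcal R(T)=O\Big(\log^3(KT)\,\sqrt{mT(K+\Gamma_\rho)}\Big),$$

*with an absolute constant.*

The second theorem shows that, for fixed $m$, the reduction loses only logarithmic factors.

**Theorem 2.** *Let $\mathcal X$ consist of all $m$-subsets of $[K]$, with $K\ge2m$. For every structure $\mathcal P$,*

$$\frac1{192}\min\Big\{T,\sqrt{T(K+\Gamma(\mathcal P))}\Big\}\ \le\ \mathcal R^*(\mathcal P,T)\ \le\ O\Big(\log^3(KT)\sqrt{mT(K+\Gamma(\mathcal P))}\Big).$$

*The upper bound holds for every action set.*

**Remark 1.** The factor $\sqrt m$ cannot be deleted from the upper bound, since it is needed even when nothing changes [7]. We do not determine the dependence on $m$ for each individual structure.

Next, fix group sizes $K_g$ summing to $K$ and budgets $L_g$, and put

$$V=\sum_g\sqrt{K_gL_g},\qquad \nu=\sum_g\min\{K_g,L_g\}.$$

For a given partition with these sizes, let $\mathcal P_{\rm known}$ consist of the scenarios in which each shock is a group and group $g$ occurs at most $L_g$ times. Let $\mathcal P_{\rm unknown}$ be the union of these structures over all such partitions. The *move-to-front* guesser ranks arms by their most recent occurrence in the word, with unseen arms last.

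**Corollary 1.** *We have*

$$\frac{V^2}{2+2\ln K}\le\Gamma(\mathcal P_{\rm known})\le V^2,\qquad \max\Big\{\frac{V^2}{2+2\ln K},\frac{\nu K}2\Big\}\le\Gamma(\mathcal P_{\rm unknown})\le2V^2+\nu K.$$

*Moreover, PS-UCB-An with move-to-front satisfies*

$$\mathcal R(T)=\tilde O\Big(\sum_g\sqrt{mK_gL_gT}+\sqrt{m(1+\nu)KT}\Big)$$

*for all partitions simultaneously, where $L_g$ is the number of rounds in which $D_t$ meets group $g$.*

For fixed $m$, ignorance of the groups thus costs at most $\tilde O(K\sqrt T)$, however many changes occur. Since $V^2\le K\sum_gL_g$ and $\nu\le\sum_gL_g$, the last bound is never worse than $\tilde O(\sqrt{mN_GKT})$, and it does not involve the size of the changes.

If $M$ groups are known but their budgets are not, one may rank the groups by increasing size. This gives $\Gamma_\rho\le M\sum_gK_gL_g$, which recovers the bound of [8] and extends it to every action set. That bound can be polynomially larger than Corollary 1. With singleton groups of which only one changes, $L$ times, it is $\sqrt{K(K+L)T}$ instead of $\sqrt{(K+L)T}$.

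The agent need not commit to one guesser or one structure.

**Corollary 2.** *Let $(p_h)$ be a probability distribution on a countable set. For any guessers $\rho_h$ there is a guesser $\rho$ with $\rho(\sigma)\le4\rho_h(\sigma)+4K\ln(1/p_h)$ for all $h$ and $\sigma$. Consequently, for any structures $\mathcal P_h$, a single policy has regret*

$$\tilde O\Big(\sqrt{mT\big(\Gamma(\mathcal P_h)+K\ln(e/p_h)\big)}\Big)$$

*whenever the environment follows a scenario in $\mathcal P_h$.*

In particular, adapting to polynomially many candidate structures costs only logarithmic factors.

We turn to changes that travel through a network. Take a connected vertex-transitive graph on the arms, and let $\operatorname{vol}(r)$ be the size of a ball of radius $r$. Let $\mathcal P_{\rm walk}$ consist of the scenarios $(\{k_1\},\dots,\{k_L\})$ in which consecutive arms are equal or adjacent.

**Corollary 3.** *For $L\ge2$ and $\beta=\max_{1\le r<L}\operatorname{vol}(r)/r$,*

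$$K+(L-1)\beta/2\le\Gamma(\mathcal P_{\rm walk})\le K+(L-1)\beta .$$

On a cycle $\beta\le3$, and on a square torus with $L>\sqrt K$ we have $\beta=\Theta(\sqrt K)$. If $L$ exceeds the diameter, then $\beta$ is at least $K$ divided by the diameter. So on networks of logarithmic diameter, local movement of the changes gives essentially no worst-case advantage.

Finally, we treat the noisy causal model.

**Corollary 4.** *Consider (1), with all super arms of size $m$ and $|P_t|\le R$ for every super arm. Suppose that the pairs $(\mathbf b_t,\mathbf e_t)$ are independent across rounds. Suppose also that each $b_{t,k}$ has variance at least $\kappa>0$ and is independent of $((b_{t,l})_{l\ne k},\mathbf e_t)$. For every guesser $\rho$, a policy that knows $R$ and $\kappa$ attains*

$$\mathcal R(T)=\tilde O\Big(\frac R\kappa\sqrt{mT(K+\Gamma_\rho)}\Big).$$

The noise may be biased and correlated across nodes, and the policy never estimates the graph.

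## 5 Conclusion

We showed that, for a fixed number of arms per round, guesswork determines the minimax regret under any structure of changes, up to logarithmic factors. Anchored restart attains this rate. With move-to-front it is efficient and competes with every grouping of the arms without being given one.

Three questions remain. The first is the exact dependence on $m$ for a given structure. The second is which structures admit efficiently computable near-optimal guessers. The third is whether a similar characterization holds when only changes of the optimal super arm are counted.

## Supplementary Material

### A. Proof of Lemma 1

(a) During a life of $k$, the interval $(\rho(\sigma_k),Q]$ contains no multiple of $d_k/2$. Its length is therefore less than $d_k/2$. For a reported arm $i$, it follows that

$$Q+d_i/2<\rho(\sigma_i)+d_i\le\rho(\sigma_i\,i)\le Q+K.$$

Thus $Q$ increases, and $(Q,Q']$ contains a multiple of $d_i/2$.

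(b) We claim that for each power of two $d$, fewer than $2d$ arms have depth at most $d$. This holds initially, when all arms have the same anchor. An update restarts exactly the arms whose depth is at most some power of two $d^*$.

- For $d\le d^*$, every arm with new depth at most $d$ has just been anchored at $\sigma$. These arms have distinct ranks below $2d$.
- For $d>d^*$, the set of arms with depth at most $d$ can only shrink.

This proves the claim. Summing over the at most $1+\log_2K$ possible depths gives (b).

(c) Arms of depth $d$ are restarted in at most $2Q/d$ updates, and fewer than $2d$ of them are restarted each time. Sum over $d$.

(d) By induction, $\sigma_i$ is a trace of the change sets that precede the current life of $i$. Since $i$ lies in a later change set, $\sigma_i\,i$ is a trace of the change sets so far. ∎

### B. Deferring the Coins

An audit has no influence on the policy's state until it is complete. By the *state* we mean the word, the anchors and the stored samples.

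**Lemma 2.** *An overflow has probability at most $(KT)^{-40}$. Suppose each batch $b$ carries a number $x_b\in[0,(KT)^5]$ that is determined by the states at the starts of the frames up to its last frame. Then*

$$\Big|\mathbb E\sum_bx_b(\xi_b-q_b)\Big|\le1 .$$

*Proof.* Fix the observation tables and the random numbers used in Step 2. We compare the policy with the following *deferred* process.

The coin of a batch is tossed only at the end of the frame that completes it, just before the reports. The coins of incomplete batches are tossed after the last frame. If a coin shows 1, the batch takes a uniformly random free seat in each of its frames and reads its observations from the tables. If it finds no free seat, we declare an overflow and the batch makes no report.

An outcome lists the coins of all batches and the seats of all audits. Without overflow, the state at the start of a frame is the same function, in both processes, of the coins and seats of the batches completed earlier. An outcome without overflow, with $h_f$ audits in frame $f$, has probability

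$$\prod_bq_b^{\xi_b}(1-q_b)^{1-\xi_b}\prod_f\frac{(\Lambda-h_f)!}{\Lambda!}$$

in both. Hence the two laws agree on outcomes without overflow, and the two overflow probabilities are equal.

In the deferred process, the batches containing frame $f$ and their rates are known at the start of $f$, and none of their coins has been tossed. Given the past, these coins are independent with means $q_b$. By (2) and Markov's inequality,

$$\Pr(h_f>\Lambda)\le e^{(e-1)\Lambda/10-\Lambda}\le e^{-0.8\Lambda}.$$

A union bound over frames proves the first claim.

In the deferred process, $x_b$ and $q_b$ are determined before $\xi_b$ is tossed, so the expectation in the lemma is zero. There are at most $KT^2$ batches. Returning to the true process therefore changes the expectation by at most $2KT^2(KT)^5(KT)^{-40}\le1$. ∎

### C. Proof of Theorem 1

Put $B=\sqrt{mT(K+\Gamma_\rho)}$. We may assume $K+\Gamma_\rho\le mT$, since otherwise $\mathcal R(T)\le mT\le B$. Choosing in turn the worst-ranked arm of each nonempty $D_t$ produces a trace, so

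$$\sum_t|D_t|\le\Gamma_\rho\le B. \tag{3}$$

**Step 1: reduction to first rounds.** An incomplete last frame costs at most $m\Lambda\le\Lambda B$, and we ignore it. There are at most $T/\Lambda$ other frames.

Let $v_f$ be the vector of values in the last round of frame $f$, and let $X_f^*$ be optimal for it. Put $r_f(Y)=v_f(X_f^*)-v_f(Y)\ge0$. By (3), using $v_f$ throughout each frame alters the regret by at most $2(\Lambda+1)B$.

Let $Z_f$ be the super arm played in the first round of frame $f$. By (2), $Z_f=X$ with probability at least $9/10$. So the rounds not used by audits cost at most $\frac{10}9\Lambda\,\mathbb E\sum_fr_f(Z_f)$.

For the audits, apply Lemma 2 with $x_b=\sum_{f\in b}r_f(Y_i)$, where $i$ is the arm of $b$. Their cost is at most $1+\mathbb E\sum_bq_bx_b$. By Step 2 of the policy, this is at most $1+\Lambda\,\mathbb E\sum_fr_f(Z_f)$. Therefore

$$\mathcal R(T)\le3\Lambda\,\mathbb E\sum_fr_f(Z_f)+O(\Lambda B). \tag{4}$$

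**Step 2: the good event.** Let $\mathcal G$ be the event that

- no overflow occurs,
- every window of $n$ stored samples has mean within $\epsilon(n)$ of the average of its conditional means, and
- every completed audit at scale $j$ has mean within $\Delta_j$ of the average of its conditional means.

By the Azuma–Hoeffding inequality, each of these at most $2KT^2$ estimates fails with probability at most $2e^{-2\Lambda}$. Together with Lemma 2, this gives $\Pr(\mathcal G^c)\le2(KT)^{-40}$. Every sum below is $O((KT)^{10})$ in absolute value, so $\mathcal G^c$ contributes $O(1)$ to its expectation. From now on we work on $\mathcal G$.

If an arm has not changed in its current life, all its samples in that life have the same mean. Then neither the window test nor an audit reports it. By Lemma 1(d), $Q\le\Gamma_\rho$ at all times, and hence $\eta\le B/(mT)$. Also $\eta\ge T^{-1/2}$, so at most $\Lambda$ scales are ever eligible.

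Cut each life into *pieces*, just before and just after every frame in which its arm changes. In a piece with more than one frame, the value of the arm is constant and its observations are unbiased. By Lemma 1(c) and (3), the number of pieces is at most

$$K+4(1+\log_2K)\Gamma_\rho+2\Gamma_\rho\le\Lambda(K+\Gamma_\rho). \tag{5}$$

With $U$ and $X$ as computed in frame $f$, write

$$r_f(Z_f)=\big[U(Z_f)-v_f(Z_f)\big]+\big[U(X)-U(Z_f)\big]+\big[v_f(X_f^*)-U(X)\big]. \tag{6}$$

**Step 3: the first term.** Reported arms are restarted, so every arm passes the window test at the start of every frame. Suppose arm $k$ already has $z\ge1$ stored samples in its current piece. Comparing this window with the window of all its stored samples gives $|\hat v_k-v_{f,k}|\le3\epsilon(z)$. Thus $U_k-v_{f,k}\le13\epsilon(z)$, which also holds trivially for $z=0$.

A piece in which $z$ samples are stored therefore contributes at most $39\sqrt{\Lambda z}$. At most $mT/\Lambda$ samples are stored in all. By (5) and Cauchy–Schwarz, the first terms of (6) sum to at most $39\sqrt\Lambda B$.

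**Step 4: the second term.** By eligibility and Lemma 1(b), its conditional expectation is at most

$$\sum_b\frac{q_b}\Lambda\,10m\Delta_j\le10m\eta\sum_i\frac1{d_i}\le\Lambda m\eta .$$

The sum over frames is at most $B$.

**Step 5: the third term.** For each $i\in X_f^*$ we have $0\le g_i\le U(X)-U(X_f^*)$. Since $|X_f^*|\le m$,

$$v_f(X_f^*)-U(X)\le\sum_{i\in X_f^*}\big(v_{f,i}-U_i-g_i/m\big).$$

Consider a positive summand. Then $v_{f,i}-\hat v_i>10\epsilon(N_i)$. Choose $j$ with

$$5\Delta_j<v_{f,i}-\hat v_i\le10\Delta_j .$$

The summand is at most $10\Delta_j$, and $g_i\le10m\Delta_j$. Moreover $\epsilon(N_i)<\Delta_j$, so $N_i\ge n_j$. The window test gives $|\hat v_i-a_{i,j}|\le2\Delta_j$, and hence

$$v_{f,i}>a_{i,j}+3\Delta_j. \tag{7}$$

Summands with $\Delta_j<\eta$ contribute at most $10B$ in total. In the remaining case the frame is eligible for $(i,j)$, and we call it *flagged* for $(i,j)$. Call a batch of $(i,j)$ *ripe* if it is complete, lies within one piece, and contains such a flagged frame.

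Suppose a piece has $y$ flagged frames at scale $j$. Those outside ripe batches belong to the first or the last batch that meets the piece. They contribute at most

$$10\Delta_j\min\{2n_j,y\}\le10\sqrt{2\Lambda y}.$$

There are at most $\Lambda^2(K+\Gamma_\rho)$ pairs of a piece and a scale, and the numbers $y$ sum to at most $mT/\Lambda$. By Cauchy–Schwarz, these frames contribute at most $15\Lambda B$.

A ripe batch contributes at most $10n_j\Delta_j$. Let $\eta_b$ be the value of $\eta$ in the first frame of $b$. Apply Lemma 2 with $x_b=n_j\Delta_j/q_b=\Lambda d_i/\eta_b$ for ripe batches and $x_b=0$ otherwise. This gives

$$\mathbb E\sum_{b\text{ ripe}}n_j\Delta_j\le1+\Lambda\,\mathbb E\sum_{b\text{ ripe}}\xi_b\frac{d_i}{\eta_b}. \tag{8}$$

By (7), on $\mathcal G$ every ripe audit reports its arm. Let $f$ be its last frame, and let $Q_f$ and $Q_{f+1}$ be the values of $Q$ before and after that frame. Lemma 1(a) gives

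$$d_i\le2(Q_{f+1}-Q_f),\qquad K+Q_{f+1}\le\rho(\sigma_i)+\tfrac52K\le3mT\eta_b^2 .$$

At most $\Lambda$ audits end in any frame. Hence

$$\sum_{b\text{ ripe}}\xi_b\frac{d_i}{\eta_b}\le2\Lambda\sqrt{3mT}\sum_f\frac{Q_{f+1}-Q_f}{\sqrt{K+Q_{f+1}}}\le4\Lambda\sqrt{3mT(K+\Gamma_\rho)}\le7\Lambda B.$$

By (8), the third terms of (6) have expected sum $O(\Lambda^2B)$.

Steps 3 to 5 give $\mathbb E\sum_fr_f(Z_f)=O(\Lambda^2B)$. By (4), $\mathcal R(T)=O(\Lambda^3B)$. ∎

### D. Proof of Theorem 2

**Upper bound.** Consider a trace of an environment that follows a scenario in $\mathcal P$. Its letters come from strictly increasing rounds. They can therefore be assigned to shocks in order, with at most two letters for each shock. So the letters in odd positions form a trace of $\mathcal P$, and so do those in even positions. Run one copy of an optimal guesser on each of these two subwords. Then $\Gamma_\rho\le2\Gamma(\mathcal P)$, and Theorem 1 applies.

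**A tree of traces.** Define $\gamma(\sigma)$ on the traces of $\mathcal P$ by backward induction. List the arms $i$ for which $\sigma i$ is a trace as $i_1,i_2,\dots$, in decreasing order of $\gamma(\sigma i)$. Put

$$\gamma(\sigma)=\max_k\{k+\gam(\sigma i_k)\},$$

or $\gamma(\sigma)=0$ if the list is empty. The guesser that ranks by these lists pays at most $\gamma(\varnothing)$ on any trace, so $\gamma(\varnothing)\ge\Gamma(\mathcal P)$.

For a maximizing $k$, let $A_\sigma=\{i_1,\dots,i_k\}$. Then $\gamma(\sigma i)\ge\gamma(\sigma)-|A_\sigma|$ for every $i\in A_\sigma$. Now start from the empty word and keep appending an arm of $A_\sigma$ for as long as possible. Whatever the choices, the sizes $|A_\sigma|$ sum to at least $\Gamma(\mathcal P)$.

**The environment.** Suppose $\Gamma(\mathcal P)>0$, and set $\tau=\lceil T/\Gamma(\mathcal P)\rceil$ and $\Delta=1/(12\sqrt\tau)$. Observations are independent Bernoulli variables. A uniformly random set $H$ of $m-1$ arms has value 1 throughout. The other arms have baseline value $1/2$.

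Walk down the tree independently of $H$. At a word $\sigma$, draw $i$ uniformly from $A_\sigma$ and draw a uniform sign. Run a phase of $\tau|A_\sigma|$ rounds in which arm $i$, if it is not in $H$, has value $1/2\pm\Delta$. Then restore its baseline and move to $\sigma i$. The phases cover the horizon, and we truncate the last one. The resulting word is a trace of $\mathcal P$, so the environment follows a scenario in $\mathcal P$.

**One phase.** Condition on $H$ and on the past. Let the phase have set $A$ of size $k$ and length $\ell\le k\tau$. The policy pulls at least one arm outside $H$ in each round. Among the first $\ell$ such pulls in the phase, let $T_i$ be the number of pulls of $i$.

The regret of a round is at least the sum, over the pulled arms outside $H$, of their gaps to the best arm outside $H$. So for $i\in A\setminus H$, the regret of the phase is at least $\Delta(\ell-T_i)$ under the plus sign and at least $\Delta T_i$ under the minus sign.

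We use the change of measure of [1]. Let $\mathbb E_0$ refer to a phase in which no value is moved. On the first $\ell$ pulls, the relative entropy from this law to either alternative is at most $4\Delta^2\,\mathbb E_0T_i$. Pinsker's inequality gives

$$\mathbb E_{i,+}T_i-\mathbb E_{i,-}T_i\le2\ell\Delta\sqrt{2\,\mathbb E_0T_i}.$$

Average over the sign and over $i$, using $\sum_i\mathbb E_0T_i\le\ell$. The expected regret of the phase is at least

$$\frac{\Delta\ell}2\Big(\frac{|A\setminus H|}k-2\Delta\sqrt{2\ell/k}\Big)\ge\frac{\Delta\ell}2\Big(\frac{|A\setminus H|}k-\frac14\Big).$$

The walk is independent of $H$, and each arm lies outside $H$ with probability at least $1/2$. Summing over phases gives

$$\mathcal R^*(\mathcal P,T)\ge\frac{\Delta T}8\ge\frac1{96\sqrt2}\min\Big\{T,\sqrt{T\,\Gamma(\mathcal P)}\Big\}.$$

A single phase with $A=[K]$ and $\tau=\lceil T/K\rceil$ requires no changes, and gives the same bound with $K$ in place of $\Gamma(\mathcal P)$. The larger of the two bounds proves the theorem. ∎

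### E. Proofs of the Corollaries

**Corollary 1.** Order the groups by decreasing $L_g/K_g$, list the arms group by group, and let $\pi(i)$ be the position of arm $i$. For $h\le g$ we have $L_gK_h\le L_hK_g$, so $L_gK_h\le\sqrt{K_gL_gK_hL_h}$. A word $i_1i_2\cdots$ with at most $L_g$ letters from each group $g$ therefore satisfies

$$\sum_a\pi(i_a)\le\sum_gL_g\sum_{h\le g}K_h\le V^2 .$$

This bounds $\Gamma(\mathcal P_{\rm known})$.

Such a word has at most $\nu$ distinct letters, so move-to-front pays at most $\nu K$ for first occurrences. For the other occurrences we use the pairwise argument of [4]. The rank of a repeated letter is one plus the number of distinct letters seen since its previous occurrence. A pair with $\pi(i)<\pi(i')$ contributes to these numbers only when the subword on $\{i,i'\}$ alternates. This happens at most twice per occurrence of $i'$. The total cost is thus at most $\nu K+2\sum_a\pi(i_a)\le\nu K+2V^2$. This bounds $\Gamma(\mathcal P_{\rm unknown})$, and with Theorem 1 it gives the regret bound.

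For the lower bounds, fix a guesser and build a word greedily. Let $L_g$ and $V$ refer to the remaining budgets, and put $p_i=\sqrt{L_g/K_g}/V$ for $i$ in group $g$. The $p_i$ sum to 1, and the reciprocal ranks sum to at most $1+\ln K$. So some arm with $p_i>0$ has rank at least $1/(p_i(1+\ln K))$. Appending it lowers $V$ by at most $\sqrt{K_g/L_g}$, and hence lowers $V^2$ by at most $2/p_i$. Exhausting the budgets therefore costs at least $V^2/(2+2\ln K)$.

Finally, any $\nu$ distinct arms form a trace of $\mathcal P_{\rm unknown}$. Always choosing the worst-ranked unused arm costs at least $\sum_{a=0}^{\nu-1}(K-a)\ge\nu K/2$. ∎

**Corollary 2.** After a word $\sigma$, give guesser $h$ the weight $p_he^{-\rho_h(\sigma)/K}$, and let $\Phi(\sigma)$ be the total weight. Rank the arms by their weighted mean rank $\bar\rho(i)$. Any $k$ arms have ranks summing to at least $k(k+1)/2$ under each guesser. Hence $\rho(i\mid\sigma)\le2\bar\rho(i)$. Using $e^{-x}\le1-x/2$ on $[0,1]$, we get

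$$\Phi(\sigma i)\le\Phi(\sigma)\Big(1-\frac{\bar\rho(i)}{2K}\Big)\le\Phi(\sigma)\,e^{-\rho(i\mid\sigma)/(4K)} .$$

Thus $p_he^{-\rho_h(\sigma)/K}\le\Phi(\sigma)\le e^{-\rho(\sigma)/(4K)}$, which is the first claim. For the second, combine the guessers from the upper bound of Theorem 2 and apply Theorem 1. ∎

**Corollary 3.** Rank the arms by distance from the last letter. The first letter costs at most $K$. A letter taken $r$ steps after its predecessor costs at most $\operatorname{vol}(r)\le\beta r$. This gives the upper bound.

Conversely, let $r$ attain $\beta$. Choose the worst-ranked arm first. Then choose the worst-ranked arm within distance $r$ of the last letter, $\lfloor(L-1)/r\rfloor\ge(L-1)/(2r)$ times. Each of these choices costs at least $\operatorname{vol}(r)$. ∎

**Corollary 4.** Let $r=\lceil\Lambda/\kappa\rceil$. We may assume $T\ge4r$, since otherwise the trivial bound $2RT$ suffices. Play each super arm for a block of $r$ pairs of rounds, and treat a block as one round. A block has the values of its last round, and its change set is the union of those of its rounds. Every trace of the blocks is a trace of the rounds.

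For a played arm $k$, let $\bar b_k$ be the mean of its instantaneous rewards in the block. Let $(s,s+1)$ be the first pair with $|b_{s,k}-b_{s+1,k}|\ge\sqrt\kappa$, and set

$$o_k=\bar b_k\,\frac{P_s-P_{s+1}}{b_{s,k}-b_{s+1,k}} .$$

Set $o_k=0$ if there is no such pair. Then $|o_k|\le R'=2R/\sqrt\kappa$. Also $|w_{t,k}|\le R'$, because $b_{t,k}$ is independent of the rest of the bounded payoff and its support has diameter at least $\sqrt\kappa$.

Suppose $k$ does not change in the block. For two independent copies $b,b'$ of its instantaneous reward,

$$2\kappa\le\mathbb E(b-b')^2\le\kappa+\Pr\big(|b-b'|\ge\sqrt\kappa\big).$$

So a suitable pair exists except with probability at most $e^{-\Lambda}$. In the analysis we replace $o_k$ by $\bar b_kw_k$ in this exceptional case. The two runs differ with probability at most $KTe^{-\Lambda}$, so the regret changes by $O(R)$.

Write $P_s=w_kb_{s,k}+P_s'$, where the $P'_s$ are independent of the instantaneous rewards of $k$. Exchanging the two rewards of $k$ within every pair preserves their joint law, the mean $\bar b_k$ and the selected pair. It reverses the sign of $o_k-\bar b_kw_k$. Hence $\mathbb E\,o_k=w_k\mathbb E\,\bar b_k$, which is the value of $k$.

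Map $[-R',R']$ affinely onto $[0,1]$. Since all super arms have size $m$, this only rescales the regret. Apply Theorem 1 to the $T'=\lfloor T/(2r)\rfloor$ blocks. It bounds the regret with respect to the block values by

$$O\Big(rR'\Lambda^3\sqrt{mT'(K+\Gamma_\rho)}\Big).$$

By (3), changes inside blocks add $O(rR'\min\{mT',\Gamma_\rho\})$. The leftover rounds add $O(rR)$. Both are dominated by the displayed term, and substituting $r$ and $R'$ completes the proof. ∎
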